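# NON-STATIONARY ACCUMULATION POINTS AND WORST-CASE COMPLEXITY OF AN SQP ALGORITHM WITH NON-MONOTONE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sequential quadratic programming (SQP) algorithm of Dai and Schittkowski tests each trial point against the largest of the last $L+1$ values of an augmented Lagrangian, with one adaptive penalty parameter per constraint. We ask whether this queue, introduced as a protection against noise, has a price in exact arithmetic. It has, for every $L\ge1$. On a polynomial problem with two equality constraints, and with suitable bounded and uniformly positive definite matrices, the algorithm accepts every unit step, comes arbitrarily close to a nondegenerate global minimizer, and returns to the same non-stationary point infinitely often. Non-stationary accumulation points also occur with identity matrices, for an objective with Lipschitz gradient. For equality constraints and fixed $L\ge1$, the worst-case number of iterations needed for accuracy $\varepsilon$ has the exact order $\varepsilon^{-2}\log(1/\varepsilon)$. Neither effect occurs with the monotone line search, and the logarithm disappears for every fixed $L$ if all constraints share one penalty parameter. The positive results assume Lipschitz gradients, bounded multipliers and a uniform constraint qualification, together with standard conditions on the subproblems and the penalty update. They do not assume bounded penalty parameters.

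**Key words:** *SQP, non-monotone line search, augmented Lagrangian, penalty parameter, counterexample, worst-case complexity*

**Mathematics Subject Classification:** *65K05, 90C30, 90C55, 90C60*

## 1 Introduction

We are concerned with the nonlinear program

$$\begin{array}{ll}\text{minimize}& f(x)\\ x\in\mathbb R^n:& g_j(x)=0,\quad j\in E\doteq\{1,\dots,m_e\},\\ & g_j(x)\ge0,\quad j\in I\doteq\{m_e+1,\dots,m\},\end{array}\tag{1.1}$$

with continuously differentiable data. Dai and Schittkowski [6] combine the SQP method of Schittkowski [10] with the line search of Grippo, Lampariello and Lucidi [9]. If $\phi_k$ is the merit function along the $k$-th search direction, a step length $\alpha$ is accepted when

$$\phi_k(\alpha)\le\max_{k-l(k)\le i\le k}\phi_i(0)+\mu\alpha\phi_k'(0),\qquad 0\le l(k)\le\min(k,L).\tag{1.2}$$

Their convergence theorem gives one accumulation point which satisfies the Karush-Kuhn-Tucker (KKT) conditions.

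For a fixed smooth function, the queue in (1.2) is known to be harmless. Under the usual assumptions, all accumulation points are stationary [9], see also Dai [5], and the worst-case complexity is $O(\varepsilon^{-2})$ as for a monotone search, see Cartis, Sampaio and Toint [2] and Grapiglia and Sachs [8]. In [6], however, the stored values belong to different merit functions, and the penalty parameters may tend to infinity. Is the queue still harmless?

The answer is no. Under assumptions (i)–(iv) of Section 2, we prove the following.

- For $L=0$, all accumulation points are KKT points (Theorem 2.6). For every $L\ge1$ this can fail, even if all unit steps are accepted (Theorem 3.2).
- For equality constraints and fixed $L\ge1$, the worst-case number of iterations needed to get a search direction of length at most $\varepsilon$ has the exact order $\varepsilon^{-2}\log(1/\varepsilon)$. The lower bound holds with two constraints and identity matrices (Theorems 2.7 and 3.3).
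- For equality constraints, the order is $\varepsilon^{-2}$ if $L=0$, and also for every fixed $L$ if a common penalty parameter is used (Theorem 2.7).

To illustrate the mechanism, suppose that an iterate lands at distance $\lambda$ from a solution while the multiplier estimate of the second constraint is wrong by a constant. The corresponding penalty parameter rises to order $\lambda^{-2}$. The violation may be of order $\lambda$, so the merit value jumps upwards by a constant. A monotone search loses this surplus before the iterates can move far. A queue remembers it for one more iteration. If the *first* constraint has a penalty parameter of order at least $\lambda^{-4}$, a step of length $\lambda$ can create enough violation to renew the memory. The surplus is thus carried away from the solution, where it pays for a long uphill step.

The closest earlier results, apart from [6, 10], concern monotone line searches. Gill, Murray, Saunders and Wright [7] prove global convergence for a related merit function with a different update of a single, possibly unbounded penalty parameter. Curtis, O'Neill and Robinson [4, Theorem 1] obtain $O(\varepsilon^{-2})$ iterations for equality constraints and the $\ell_1$ merit function, whose penalty weight stays bounded under their assumptions. See Smee and Roosta [11] for a recent account of the complexity of line search SQP. The cycles of Chamberlain [3] use penalty parameters which decrease again and again, whereas ours never decrease. Yuan [13] shows for trust region methods that stationarity can hold along a subsequence only. The idea of prescribing the iterates and interpolating afterwards is taken from Cartis, Gould and Toint [1].

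Section 2 states the algorithm and proves the positive results. Section 3 contains the examples, and Section 4 some conclusions.

## 2 Analysis of the SQP Algorithm with Unbounded Penalty Parameters

For a multiplier estimate $v$ and penalty parameters $r>0$, let $\hat g_j\doteq g_j(x)$ for $j\in E$ and $\hat g_j\doteq\min(g_j(x),v_j/r_j)$ for $j\in I$. The merit function of [6, 10] is

$$\Phi_r(x,v)\doteq f(x)+\sum_{j=1}^m\psi_j,\qquad \psi_j\doteq-v_j\hat g_j+\tfrac12r_j\hat g_j^2 .$$

With $w_j\doteq v_j-r_j\hat g_j$, its derivatives are

$$\nabla_x\Phi_r=\nabla f-\sum_j w_j\nabla g_j,\qquad\nabla_v\Phi_r=-\hat g,\qquad\partial\Phi_r/\partial r_j=\tfrac12\hat g_j^2.\tag{2.1}$$

**Algorithm 2.1.** Choose $x_0$, $v_0$ with $v_0^{(j)}\ge0$ for $j\in I$, $r_0>0$, $\varepsilon_0>0$, $0<\beta<1$ and $0<\mu<\frac12$. For $k=0,1,2,\dots$ do:

1) Let $J_k$ consist of $E$ and all $j\in I$ with $g_j(x_k)\le\varepsilon_0$ or $v_k^{(j)}>0$, except that $J_0\doteq E\cup I$. Put $a_j\doteq\nabla g_j(x_k)$ for $j\in J_k$, and keep the previous $a_j$ otherwise.

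2) Choose a symmetric matrix $B_k$ and $\varrho_k>0$. Compute the solution $(d_k,\delta_k)$ and a multiplier $u_k$ of

$$\begin{array}{ll}\text{minimize}&\frac12d^TB_kd+\nabla f(x_k)^Td+\frac12\varrho_k\delta^2\\ d\in\mathbb R^n,\ \delta\in[0,1]:& t_j=0,\ j\in E,\qquad t_j\ge0,\ j\in I,\end{array}\tag{2.2}$$

where $t_j\doteq a_j^Td+(1-\delta)g_j(x_k)$ for $j\in J_k$ and $t_j\doteq a_j^Td+g_j(x_k)$ otherwise. Stop if $d_k=0$.

3) With $D_k\doteq d_k^TB_kd_k$, set

$$r_{k+1}^{(j)}\doteq\max\Big(\sigma_k^{(j)}r_k^{(j)},\ \frac{2m\,(u_k^{(j)}-v_k^{(j)})^2}{(1-\delta_k)D_k}\Big).\tag{2.3}$$

4) Let $\phi_k(\alpha)\doteq\Phi_{r_{k+1}}(x_k+\alpha d_k,\,v_k+\alpha(u_k-v_k))$. Start with $\alpha=1$. While (1.2) fails, replace $\alpha$ by $\max(\beta\alpha,\bar\alpha)$, where $\bar\alpha$ minimizes the parabola matching $\phi_k(0)$, $\phi_k'(0)$ and $\phi_k(\alpha)$. Call the result $\alpha_k$.

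5) Set $x_{k+1}\doteq x_k+\alpha_kd_k$ and $v_{k+1}\doteq v_k+\alpha_k(u_k-v_k)$.

The square in (2.3) is missing from formula (2.10) of [6], but it is used in the convergence proof there. We speak of a *common penalty parameter* if $r_0^{(j)}$ and $\sigma_k^{(j)}$ do not depend on $j$ and the right-hand side of (2.3) is maximized over $j$. For $m=1$ this changes nothing. All statements of this section hold for both variants.

The *monotone test* is (1.2) with $l(k)=0$. We will see that $\phi_k'(0)<0$. A rejected $\alpha$ violates the monotone test, so $\bar\alpha<\alpha/(2-2\mu)$ and the search terminates. If the monotone test holds on $(0,\alpha^*]$ with $\alpha^*\le1$, then $\alpha_k\ge\beta\alpha^*$.

We assume the following.

(i) On a convex set $\Omega$ containing all $x_k$ and $x_k+d_k$, the function $f$ is bounded below, and the gradients of $f,g_1,\dots,g_m$ are bounded and Lipschitz continuous.

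(ii) The eigenvalues of all $B_k$ lie in $[\gamma,1/\gamma]$ with $\gamma>0$. Moreover, $\delta_k\le\bar\delta<1$ and $\|u_k\|_\infty,\|v_0\|_\infty\le U$.

(iii) $0<\sigma_k^{(j)}\le1$ and $\prod_k\sigma_k^{(j)}>0$.

Define the KKT residual

$$q(x)\doteq\min_u\Big\{\Big\|\nabla f(x)-\sum_ju_j\nabla g_j(x)\Big\|+\sum_{j\in E}|g_j(x)|+\sum_{j\in I}|\min(u_j,g_j(x))|\Big\},$$

where $\|u\|_\infty\le U$ and $u_j\ge0$ for $j\in I$. It is Lipschitz continuous on $\Omega$. We write $q_k\doteq q(x_k)$.

(iv) There is $\kappa\in(0,\varepsilon_0]$ such that for every $x\in\Omega$ with $q(x)\le\kappa$, the gradients $\nabla g_j(x)$ with $j\in E$ or $g_j(x)\le\kappa$ satisfy $\|\sum\lambda_j\nabla g_j(x)\|\ge\kappa\|\lambda\|$ for all $\lambda$.

Condition (iii) is equivalent to (2.11) of [6]. For compact $\Omega$, condition (iv) follows by compactness from linear independence of the active gradients at the KKT points. Thus the only essential addition to the assumptions of [6] is Lipschitz continuity.

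The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the constants in (i)–(iv), on $m,\beta,\mu,\varepsilon_0,r_0$, and on a bound for $\Phi_{r_0}(x_0,v_0)-\inf_\Omega f$. Dependence on $L$ is shown as $C_L$. Within one iteration we drop the index $k$ and write $r_j$ for $r_{k+1}^{(j)}$.

The optimality conditions of (2.2) give

$$Bd+\nabla f=\sum_ju_ja_j,\qquad u_jt_j=0,\qquad u_j\ge0\ \ (j\in I).\tag{2.4}$$

Hence $d_k$ is bounded. Also $\|v_k\|_\infty\le U$, and $v_k^{(j)}\ge0$ for $j\in I$. By (iii) we have $r_k^{(j)}\ge c$, so that $\psi_j\ge-v_j^2/(2r_j)\ge-C$. Finally, (2.3) implies

$$\sum_j\frac{(u_j-v_j)^2}{r_j}\le\tfrac12(1-\delta)D,\qquad\text{and}\qquad r_{k+1}^{(j)}\|d_k\|^2\le C\ \text{ if }\ r_{k+1}^{(j)}>r_k^{(j)}.\tag{2.5}$$

The first lemma is an error bound of a familiar type.

**Lemma 2.2.** *If $j\in E$, or $g_j(x_k)<0$, or $u_k^{(j)}>0$, then $|g_j(x_k)|\le C\|d_k\|$. Moreover, $c\,q_k\le\|d_k\|\le Cq_k$.*

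*Proof.* In the first and third case $t_j=0$, and in the second $t_j\ge0$. Since $\delta\le\bar\delta$, this proves the first claim.

If $\|d\|$ is small, it follows that $u_j=0$ for $j\notin J_k$. Inserting $u$ into the definition of $q$ then gives $q\le C\|d\|$. Otherwise, insert the zero multiplier.

For the remaining inequality we may assume that $q$ is small, in particular $q<\kappa$. Let $\bar u$ attain the minimum defining $q$. By (2.4),

$$D\le\sum_j(u_ja_j-\bar u_j\nabla g_j)^Td+q\|d\|.$$

If $g_j>q$, then $j\in I$, $\bar u_j\le q$ and $u_ja_j^Td\le0$, so the $j$-th term is at most $Cq\|d\|$. Otherwise $|g_j|\le q$ and $j\in J_k$, and the term equals $(u_j-\bar u_j)(t_j-(1-\delta)g_j)\le q|u_j-\bar u_j|$. Hence

$$\|d\|^2\le Cq\,(\|d\|+\|u-\bar u\|).\tag{2.6}$$

In particular, $\|d\|\le C\sqrt q$ is small. Therefore $u_j=0$ and $\bar u_j\le q$ whenever $g_j>\kappa$. Now (2.4) and (iv) give $\|u-\bar u\|\le C(\|d\|+q)$, and (2.6) yields $\|d\|\le Cq$. □

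Consequently, there is a constant $C_1$ with

$$|f(x_{k+1})-f(x_k)|\le C_1\alpha_kq_k,\qquad|q_{k+1}-q_k|\le C_1\alpha_kq_k,\qquad\|d_k\|^2\le C_1q_k.\tag{2.7}$$

Next we sharpen the descent estimate of [10] by keeping the penalty term $P_k\doteq\sum_jr_j\hat g_j^2$, evaluated at $(x_k,v_k,r_{k+1})$.

**Lemma 2.3.** $\ \phi_k'(0)\le-\frac14D_k-\frac13(1-\bar\delta)P_k$.

*Proof.* For $j\in I$ we have $w_j\ge0$, $\hat g_j\le g_j$ and $w_jg_j=w_j\hat g_j$. For $j\notin J_k$ we have $\hat g_j=w_j=0$ and $g_j>0$. Thus, for every $j$,

$$u_ja_j^Td\le-(1-\delta)u_j\hat g_j,\qquad-w_j\nabla g_j^Td\le(1-\delta)w_j\hat g_j .$$

By (2.1) and (2.4),

$$\phi'(0)\le-D-(1-\delta)P-(2-\delta)(u-v)^T\hat g,\tag{2.8}$$

with equality if $I=\emptyset$. By (2.5) and the Cauchy-Schwarz inequality,

$$2|(u-v)^T\hat g|\le\sqrt{2D(1-\delta)P}\le\tfrac34D+\tfrac23(1-\delta)P.\qquad\square$$

**Lemma 2.4.** *Let $I=\emptyset$ and $\bar r\doteq\max_jr_{k+1}^{(j)}$. Then*

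$$\alpha_k\ge c\,\min\Big(1,\frac{\sqrt{D_k+P_k}}{\sqrt{\bar r}\,\|d_k\|^2}\Big).$$

*If $0<\varepsilon\le1$ and $\|d_i\|>\varepsilon$ for all $i\le k$, then $\bar r\le C\varepsilon^{-2}$ and $\alpha_k\|d_k\|^2\ge c\varepsilon^2$.*

*Proof.* For $0\le\alpha\le1$,

$$g(x+\alpha d)=(1-\alpha(1-\delta))\,g(x)+e,\qquad\|e\|\le C\alpha^2\|d\|^2.\tag{2.9}$$

Insert this into $\phi(\alpha)$ and use $|(u-v)^Tg|\le\sqrt{DP}$. We get

$$\phi(\alpha)-\phi(0)-\alpha\phi'(0)\le C\alpha^2(D+P)+\sqrt{P\bar r}\,\|e\|+\tfrac12\bar r\|e\|^2\le C\alpha(D+P)(\alpha+\tau+\alpha\tau^2),$$

where $\tau\doteq\alpha\sqrt{\bar r}\|d\|^2/\sqrt{D+P}$. By Lemma 2.3, the monotone test holds if $\alpha+\tau\le c$. This proves the first claim. The bound on $\bar r$ follows from (2.5), and then $\alpha_k\|d_k\|^2\ge c\min(\|d_k\|^2,\varepsilon\|d_k\|)\ge c\varepsilon^2$. □

The jumps of the merit value caused by (2.3) need not be summable. We therefore discount penalty terms which are large compared with the KKT residual. For $0<\eta<1$ and $\Theta\ge0$, let

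$$h(X,\Theta)\doteq\begin{cases}X,&X\le\Theta,\\ \Theta^\eta X^{1-\eta},&X>\Theta.\end{cases}$$

This function is nondecreasing in both arguments and has Lipschitz constant one in $X$. It satisfies $\min(X,\Theta)\le h\le X$, and $h=\min(X,\Theta^\eta X^{1-\eta})$ for $X\ge0$. Put

$$X_k^-\doteq\Phi_{r_k}(x_k,v_k)-f(x_k),\qquad X_k\doteq\Phi_{r_{k+1}}(x_k,v_k)-f(x_k).$$

**Lemma 2.5.** *There is a constant $K_0$ such that for all $K\ge K_0$ and $0<\eta<1$,*

$$\sum_k\max\big(0,\ h(X_k,Kq_k)-h(X_k^-,Kq_k)\big)\le C(K,\eta).$$

*Proof.* Fix $k$ and let $S\doteq\{j\in I:g_j\ge0\}$. We pass from $r_k$ to $r_{k+1}$ one coordinate at a time. Call the moving coordinate $\rho$ and the current value of $\sum\psi_j$ simply $X$. By (2.1), lowering a coordinate cannot increase $h(X,Kq)$.

First change the coordinates in $S$. Here $0\le\hat g_j\le U/\rho$, so $h$ grows at a rate of at most $C\rho^{-2}$. After this stage, (2.5) and Lemma 2.2 give for $j\in S$

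$$\psi_j=-u_j\hat g_j+(u_j-v_j)\hat g_j+\tfrac12r_j\hat g_j^2\ge-u_jg_j-\frac{(u_j-v_j)^2}{2r_j}\ge-Cq.$$

For $j\notin S$ we have $\hat g_j=g_j$ and $|v_jg_j|\le Cq$. Hence, while a coordinate $j\notin S$ with $g_j\ne0$ is being raised,

$$X\ge Y-K_0q,\qquad Y\doteq\tfrac12\rho g_j^2,$$

for a suitable constant $K_0$. So $Y\le2\max(X,Kq)$, and the slope of $h$ in $X$ is at most

$$\big(Kq/\max(X,Kq)\big)^\eta\le(2Kq/Y)^\eta.$$

Since $dX/d\rho=Y/\rho$, the growth rate of $h$ is at most $(2Kq)^\eta Y^{1-\eta}/\rho$. By (2.5) and Lemma 2.2, $Y\le C$ and $q\le C\rho^{-1/2}$.

In both stages the rate is therefore at most a constant times $\rho^{-1-\eta/2}$. With $\chi_k^{(j)}\doteq(r_k^{(j)})^{-\eta/2}$, the $k$-th term of the series is bounded by a constant times $\sum_j\max(0,\chi_k^{(j)}-\chi_{k+1}^{(j)})$. These numbers are summable. Indeed, $\chi_k^{(j)}$ is positive and bounded, and its increases are at most $C\log(1/\sigma_k^{(j)})$, which is summable by (iii). □

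We can now identify a class of runs in which nothing goes wrong. Let

$$\xi_k\doteq\max\big(0,\ \phi_k(\alpha_k)-\phi_k(0)-\mu\alpha_k\phi_k'(0)\big)$$

be the amount by which the accepted step violates the monotone test.

**Theorem 2.6.** *Assume (i)–(iv). Then $\sum_k\alpha_k\|d_k\|^2\le C(1+\sum_k\xi_k)$. If the run is infinite and $\sum_k\xi_k<\infty$, in particular if $L=0$, then $d_k\to0$ and every accumulation point of $\{(x_k,u_k)\}$ is a KKT pair of (1.1).*

*Proof.* By Lemma 2.2, we may enlarge $C_1$ so that also $X_k\le\frac12P_k+C_1q_k$. Set

$$\nu\doteq\tfrac13\mu(1-\bar\delta),\qquad\eta\doteq\frac{\nu}{4C_1+2\nu},\qquad K\doteq\max(K_0,8C_1/\nu).$$

Define $H_k\doteq f(x_k)+h(X_k,Kq_k)$, and define $H_k^-$ in the same way with $X_k^-$. We claim that

$$H_{k+1}^-\le H_k-c\,\alpha_k\|d_k\|^2+\xi_k.\tag{2.10}$$

If $X_k\le Kq_k$, then $H_k=\phi_k(0)$. Since $H_{k+1}^-\le\phi_k(\alpha_k)$, the claim follows from Lemma 2.3.

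If $X_k>Kq_k$, then $P_k\ge X_k$. Lemma 2.3 and (2.7) give

$$X_{k+1}^--\xi_k\le X_k-\nu\alpha_kX_k+C_1\alpha_kq_k\le(1-\tfrac12\nu\alpha_k)X_k.$$

Write $h_k\doteq h(X_k,Kq_k)\ge Kq_k$. By (2.7) and the weighted inequality of the arithmetic and geometric means,

$$h(X_{k+1}^-,Kq_{k+1})-\xi_k\le(1+C_1\alpha_k)^\eta(1-\tfrac12\nu\alpha_k)^{1-\eta}h_k\le(1-\tfrac14\nu\alpha_k)h_k\le h_k-2C_1\alpha_kq_k.$$

Together with (2.7), this proves (2.10).

We have $H_0^-\le\Phi_{r_0}(x_0,v_0)$ and $H_k^-\ge\inf_\Omega f-C$. Summing (2.10) and using Lemma 2.5 gives the first statement.

Now let $\sum\xi_k<\infty$. By (2.7) and Lemma 2.2, the numbers $|q_{k+1}^2-q_k^2|\le C\alpha_k\|d_k\|^2$ are summable, so $q_k$ converges. Suppose that the limit is positive. Then $\|d_k\|$ is bounded away from zero, and $r_k$ is bounded by (2.5). By (2.1), the derivatives $\phi_k'$ have a common Lipschitz constant on $[0,1]$. By Lemma 2.3, $\alpha_k$ is then bounded away from zero, which contradicts the first statement.

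Hence $d_k\to0$. For large $k$, Lemma 2.2 gives $u_k^{(j)}=0$ for $j\notin J_k$, and we can pass to the limit in (2.2) and (2.4). □

Let $k(\varepsilon)$ be the first index with $\|d_k\|\le\varepsilon$. By Lemma 2.2, this stopping test is equivalent, up to constants, to $q_k\le\varepsilon$.

**Theorem 2.7.** *Assume (i)–(iv), $I=\emptyset$ and $0<\varepsilon\le\frac12$. Then*

a) $k(\varepsilon)\le C(L+1)\,\varepsilon^{-2}\log(1/\varepsilon)$;

b) $k(\varepsilon)\le C\varepsilon^{-2}$ *if $L=0$;*

c) $k(\varepsilon)\le C_L\,\varepsilon^{-2}$ *if a common penalty parameter is used, in particular if $m=1$.*

*Proof.* Only indices below $k(\varepsilon)$ are considered. Statement b) follows from Theorem 2.6 and Lemma 2.4.

For the other two, suppose that numbers $A_k$ and $Z_k\ge0$ satisfy

$$A_{k+1}\le\max_{\max(0,k-L)\le i\le k}A_i-c\varepsilon^2+Z_{k+1}.\tag{2.11}$$

Then $A_k-\sum_{i=1}^kZ_i$ satisfies the same inequality without $Z_{k+1}$. By induction,

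$$A_k\le A_0+\sum_{i=1}^kZ_i-\frac{c\varepsilon^2k}{L+1}.\tag{2.12}$$

a) By Lemmas 2.3 and 2.4, inequality (2.11) holds for $A_k\doteq\phi_k(0)$ and

$$Z_k\doteq\tfrac12\sum_j\max(0,r_{k+1}^{(j)}-r_k^{(j)})\,g_j(x_k)^2\le C\sum_j\max\big(0,\log(r_{k+1}^{(j)}/r_k^{(j)})\big).$$

The last estimate uses (2.5) and Lemma 2.2. By (iii) and Lemma 2.4, $\sum Z_k\le C\log(1/\varepsilon)$. Since $A_0\le\Phi_{r_0}(x_0,v_0)+Z_0$ and $A_k\ge\inf_\Omega f-C$, the bound follows from (2.12).

c) Now $r_k$ is a scalar. Put

$$\theta_k\doteq\max(q_k,c_1r_{k+1}q_k^4),\qquad\theta_k^-\doteq\max(q_k,c_1r_kq_k^4).$$

By (2.5), we can fix $c_1>0$ so small that $\theta_k=\theta_k^-=q_k$ whenever $r_{k+1}>r_k$. With $\Lambda\doteq(1+C_1)^4$, we then have $\theta_{k+1}\le\theta_{k+1}^-\le\Lambda\theta_k$. Redefine

$$H_k\doteq f(x_k)+h(X_k,K\theta_k),\qquad H_k^-\doteq f(x_k)+h(X_k^-,K\theta_k^-).$$

If $r_{k+1}\le r_k$, then $H_k\le H_k^-$. So Lemma 2.5 bounds the sum of $Z_k\doteq\max(0,H_k-H_k^-)$. By (2.12), it suffices to prove

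$$H_{k+1}^-\le\max_{\max(0,k-L)\le i\le k}H_i-c\varepsilon^2.\tag{2.13}$$

We choose $\eta$, a large constant $K_1$, and $K\ge\max(K_0,K_1)$ in the course of the proof. Note that

$$|X_k-\tfrac12P_k|\le Cq_k,\qquad|X_{k+1}^--\tfrac12r_{k+1}\|g(x_{k+1})\|^2|\le Cq_k.\tag{2.14}$$

First let $P_k\ge K_1\theta_k$. Then $\|d_k\|^2\le CK_1^{-1/2}\|g(x_k)\|$. Lemma 2.4 gives $\alpha_k\ge c$, and (2.9) gives $\|g(x_{k+1})\|\le(1-c_2)\|g(x_k)\|$. Here $c_2\in(0,1)$ does not depend on $K_1$, once $K_1$ is large. By (2.14), for large $K_1$,

$$X_{k+1}^-\le(1-c_2)X_k,\qquad X_k\ge\tfrac14K_1q_k.$$

Choose $\eta$ with $(1-c_2)^{1-\eta}\Lambda^\eta\le1-\frac12c_2$. Then

$$h(X_{k+1}^-,K\theta_{k+1}^-)\le(1-\tfrac12c_2)\,h(X_k,K\theta_k)\le h(X_k,K\theta_k)-\tfrac18c_2K_1q_k.$$

Fix $K_1$ so large that this and (2.7) imply $H_{k+1}^-\le H_k-q_k$. This gives (2.13).

Now let $P_k<K_1\theta_k$. By (2.9) and (2.14), $X_{k+1}^-\le C\theta_k$. Let $i$ attain the maximum in (1.2). If $X_i\le K\theta_i$, then

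$$H_{k+1}^-\le\phi_k(\alpha_k)\le\phi_i(0)-c\varepsilon^2=H_i-c\varepsilon^2.$$

Otherwise $H_i\ge f(x_i)+K\theta_i$. Since $\theta$ grows by at most the factor $\Lambda$ per iteration,

$$H_{k+1}^-\le f(x_{k+1})+C\theta_k\le f(x_i)+C_L\theta_i.$$

With $K\ge C_L+1$ we get $H_{k+1}^-\le H_i-q_i$. Again (2.13) follows. □

## 3 Examples

From now on, the penalty parameters are updated separately by (2.3), with $\sigma_k^{(j)}=1$ and $r_0=(1,1)$. We assume $l(k)\ge1$ for all $k\ge1$. The parameters $\beta$, $\mu$ and $\varrho_k$ are arbitrary, and constants may depend on $\mu$.

For $x=(s,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, consider

$$\begin{array}{ll}\text{minimize}&f(x)\doteq p(s)+\frac12\|y\|^2\\ x\in\mathbb R^5:&g_j(x)\doteq z_j-y_j^2=0,\quad j=1,2.\end{array}\tag{3.1}$$

The constraint Jacobian contains an identity block, so (iv) holds for any objective. Our basic choice of $p$ is

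$$p_0(s)\doteq\tfrac14(s^2-1)^2.$$

Then (3.1) has three KKT points, all nondegenerate: the saddle point $0$ and the global minimizers $(\pm1,0,0)$.

We construct runs by prescribing steps. At a point $x$, choose $d_s$, $d_y$, and a multiplier $u$ with $u^Tg(x)\ge0$. Put $d_{z_j}\doteq2y_jd_{y_j}-g_j(x)$. Then the linearized constraints hold with $\delta=0$, and

$$g_j(x+d)=-d_{y_j}^2.$$

Let $b\doteq\sum_ju_j\nabla g_j(x)-\nabla f(x)$, so that $b^Td=-\nabla f^Td-u^Tg$. If $B$ is positive definite and $Bd=b$, then $(d,0)$ solves (2.2) with the unique multiplier $u$. The condition $u^Tg\ge0$ is what makes $\delta=0$ optimal.

Call the step *regular* if $b^Td\ge c\|d\|^2$ and $\|b\|\le C\|d\|$. We realize regular steps in two ways.

(R1) Keep $f$ and take $B\doteq\mathrm{Id}-dd^T/\|d\|^2+bb^T/(b^Td)$. This matrix is positive definite, has bounded norm, and has determinant $b^Td/\|d\|^2\ge c$. So it satisfies (ii), and $D=b^Td$.

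(R2) Take $B\doteq\mathrm{Id}$ and replace $f$ by $f+\pi$, where $\pi=0$ and $\nabla\pi=\Delta\doteq b-d$ at each iterate. Then $D=\|d\|^2$. The function $\pi$ is constructed later.

In both cases, (2.8) gives

$$\phi(0)=f-v^Tg+\tfrac12P,\qquad\phi'(0)=-D-P-2(u-v)^Tg.\tag{3.2}$$

Thus the realization affects (1.2) and (2.3) only through $D$.

The simplest example is the *doubling step* from $(s,0,0)$ to $(2s,0,0)$, with $u=0$, $p=p_0$ and $0<s\le\frac12$. It is regular, and

$$\tfrac34s^2\le D\le s^2,\qquad p_0(s)-p_0(2s)=\tfrac14s^2(6-15s^2)\ge\tfrac9{16}s^2.\tag{3.3}$$

So it passes the monotone test strictly.

The next lemma shows that the algorithm can pass very close to a minimizer and then climb out of its basin.

**Lemma 3.1.** *There are constants $\omega\in(0,1)$ and $C_2$, depending only on $\mu$, with the following property. Let $p=p_0$ on $[\frac14,\frac54]$, and let $\lambda=4^{-N-1}$ with $N\ge4$ even. Suppose that $x_k=(\frac14,0,0)$, $v_k=0$ and*

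$$\lambda\le\omega,\qquad r_k^{(2)}\lambda^2\le\omega,\qquad r_k^{(1)}\lambda^4\ge1/\omega.\tag{3.4}$$

*Let $\varsigma=\pm1$, and let $s^*$ satisfy $1\le\varsigma(1+\frac\varsigma4-s^*)\le2$ and $p(s^*)\le2$.*

*Then there are $2N+3$ regular steps of length at least $\lambda$, all accepted with $\alpha=1$ in both realizations. They pass within distance $2\lambda$ of $(1,0,0)$ and end at $x=(s^*,0,0)$ with $v=(-1,0)$. At the end, $r^{(1)}$ is unchanged and $r^{(2)}\le C_2\lambda^{-2}$.*

*Proof.* Choose $M\ge1$ with $(1-2\mu)M^4\ge7$, and $W>0$ with $\frac2{11}W^2\ge(M+1)^4+2$. The constant $\omega$ will be small in terms of $\mu$, $M$ and $W$. Put

$$s_i\doteq1+\varsigma(-2)^i\lambda,\qquad e_i\doteq|s_i-1|=2^i\lambda,\qquad i=0,\dots,2N,$$

so that $e_{2N}=\frac14$. Let $\tau\doteq(2/r_k^{(1)})^{1/4}$. By (3.4), we may assume $(M+1)\tau\le\lambda$ and $W\lambda\le1$.

Define $\vartheta_i\doteq M+\frac14-e_i$ for $i=4,6,\dots,2N$, and

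$$\vartheta_2\doteq\vartheta_4+(\vartheta_6-\vartheta_8)+\dots+(\vartheta_{2N-2}-\vartheta_{2N}).$$

Then $M\le\vartheta_i\le M+\frac12$, and $\vartheta_{i-2}-\vartheta_i\ge e_i^2$ for even $i\ge4$. Give $\vartheta_2,\vartheta_4,\vartheta_6,\dots$ the signs $+,-,-,+,-,+,\dots$. The signed sum is zero, and all partial sums have modulus at most $M+1$. With these signs, we prescribe the steps of Table 1.

| from $s$ | to $s$ | $d_y$ | $u$ |
|---|---|---|---|
| $1/4$ | $1/2$ | $(0,\sqrt\lambda)$ | $0$ |
| $1/2$ | $s_0$ | $(0,-\sqrt\lambda)$ | $(0,-W)$ |
| $s_i$ ($i<2N$ even) | $s_{i+1}$ | $0$ | $0$ |
| $s_{i-1}$ ($i\ge2$ even) | $s_i$ | $(\pm\tau\vartheta_i,0)$ | $0$ |
| $s_{2N}$ | $s^*$ | $0$ | $(-1,0)$ |

Table 1: Prescribed steps

All constraint values are nonpositive, so $u^Tg\ge0$ in each step. We have $|y_1|,|d_{y_1}|\le\lambda$ throughout. Moreover, $y_2=0$ from $s_0$ on, and $y_1=0$ at $s_{2N}$. Hence the last point is $(s^*,0,0)$. After each unit step, $v$ equals the previous $u$.

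*The first two steps.* These are clearly regular for small $\omega$. Here $g_1=0$, and $g_2$ is $0$ or $-\lambda$. The update (2.3) leaves $r^{(2)}\lambda^2\le\max(\omega,CW^2\lambda^2)$. As $\omega\to0$, the numbers $\phi(0)$, $\phi'(0)$ and $\phi(1)$ therefore tend to those of the doubling steps from $\frac14$ and $\frac12$. By (3.3), both steps are accepted for small $\omega$.

*Size of the remaining steps.* At $s_i$ we have

$$0\le p_0(s_i)\le2e_i^2,\qquad e_i\le|p_0'(s_i)|\le3e_i.$$

For $i<2N$, the step has $|d_s|=3e_i$, and $d_s$ has the sign of $-p_0'(s_i)$. Also $|y^Td_y|\le\lambda^2$ and $\|g\|\le\lambda$. So the step is regular, and in both realizations

$$2e_i^2\le D\le11e_i^2.$$

The last step is regular as well, with $\frac14\le D\le6$. It does not change $r^{(1)}$, because $4/D\le16\le r^{(1)}$.

*The jump of the merit value.* At $s_0$ we have $g=(0,-\lambda)$ and $u-v=(0,W)$. For small $\omega$, (2.3) raises $r^{(2)}$ to $4W^2/D\le2W^2\lambda^{-2}$. No later step changes it. Let $Q_i$ denote $\frac12P$ at $s_i$. Then

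$$Q_0\ge\tfrac2{11}W^2,\qquad Q_i=\vartheta_i^4\ \ (i\ge2\text{ even}),\qquad Q_i=0\ \ (i\text{ odd}).$$

In particular,

$$Q_0\ge Q_2+2,\qquad Q_{i-2}-Q_i\ge4e_i^2\quad(i\ge4\text{ even}).\tag{3.5}$$

*Steps from $s_i$ with $i$ even, including the last step.* The new point is feasible, so $\phi(1)\le2$. By (3.2), $\phi(0)\ge Q_i-1$ and $|\phi'(0)|\le2Q_i+8$. Since $(1-2\mu)Q_i\ge7$, the monotone test holds.

*Steps from $s_{i-1}$ to $s_i$ with $i$ even.* Here $g=u=v=0$. Thus $\phi'(0)=-D$, and

$$\phi(1)-\mu\phi'(0)\le2e_i^2+\tfrac12\lambda^2+Q_i+\tfrac{11}2e_{i-1}^2\le Q_i+4e_i^2.$$

The queue contains the merit value at $s_{i-2}$. This value is at least $Q_{i-2}$ for $i\ge4$, and at least $Q_0-1$ for $i=2$. By (3.5), the step satisfies (1.2). □

For repeated passages we fix

$$\lambda_\nu\doteq4^{-2a\nu-1},\qquad\nu=1,2,\dots,$$

where the integer $a\ge2$ is so large that $\lambda_1\le\omega$ and $C_2\lambda_{\nu+1}^2\le\omega\lambda_\nu^2$. If $r^{(2)}$ changes only during the passages, the first two conditions of (3.4) hold in each of them.

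To construct $\pi$, we use the following case of Whitney's extension theorem [12, Chapter VI, Theorem 4]. Let $\Delta$ be a vector field on a set $\mathcal X\subset\mathbb R^n$, and suppose that for all $x,x'\in\mathcal X$

$$\|\Delta(x)\|\le C,\quad\|\Delta(x)-\Delta(x')\|\le C\|x-x'\|,\quad|\Delta(x)^T(x'-x)|\le C\|x-x'\|^2.\tag{3.6}$$

Then there is $\pi\in C^1(\mathbb R^n)$ with $\pi=0$ and $\nabla\pi=\Delta$ on $\mathcal X$. Moreover, $|\pi|$, $\|\nabla\pi\|$ and the Lipschitz constant of $\nabla\pi$ are bounded in terms of $C$ and $n$. The set need not be closed, since (3.6) passes to its closure.

Regular steps satisfy $\|\Delta\|\le C\|d\|$. Hence (3.6) holds for any two iterates whose distance is at least $c$ times the length of each of their steps. We call such a pair *separated*.

**Theorem 3.2.** *Let $l(k)\ge1$ for all $k\ge1$. In each of the following cases there is a bounded infinite run of Algorithm 2.1 which satisfies (i)–(iv), with $\alpha_k=1$ and $\delta_k=0$ for all $k$.*

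a) *The problem is (3.1) with $p=p_0$, and the matrices $B_k$ are suitably chosen. The saddle point $0$ and the global minimizer $(1,0,0)$ are accumulation points. The point $(\frac14,0,0)$, which is feasible and not a KKT point, occurs infinitely often among the iterates.*

b) *The problem has six variables, the constraints of (3.1), and an objective with Lipschitz gradient. All matrices $B_k$ equal the identity. There is an accumulation point which is not a KKT point.*

Thus the subsequence in Theorem 2.6 of [6] cannot be replaced by the whole sequence.

*Proof.* a) Choose integers $n_\nu\ge3$ with $4^{n_\nu}\lambda_\nu^4\ge1/\omega$. Cycle $\nu$ starts at $(2^{-n_\nu},0,0)$ with $v=(-1,0)$, and takes doubling steps until $s=\frac14$. The first of these steps makes

$$r^{(1)}\ge4/D\ge4^{n_\nu+1}$$

and resets $v$ to zero. So (3.4) holds for $\lambda=\lambda_\nu$. Lemma 3.1, with $\varsigma=1$ and $s^*=2^{-n_{\nu+1}}$, leads to the start of the next cycle. We use (R1). All iterates lie in $[0,2]\times[-1,1]^4$, and the assertions follow.

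b) Add a variable $\zeta$ on which $f$ and $g$ do not depend. Use the same steps, keep $\zeta=2^{-\nu}$ during cycle $\nu$, and halve $\zeta$ in the last step of the cycle. In (R2), that step still has $\frac14\le D\le6$, so the proof of Lemma 3.1 is unchanged. It remains to verify (3.6).

The $s$-coordinates of the iterates belong to

$$\{2^{-i}:i\ge1\}\cup\{1+(-2)^{-i}:i\ge2\},$$

and each value occurs at most once per cycle. The distance from any such value to the other ones is at least $c\|d\|$, where $d$ is a step taken from it. So iterates with different $s$ are separated.

Now let $x$ and $x'$ have the same $s$ and belong to cycles $\nu<\nu'$. Their $\zeta$-coordinates differ by an amount between $2^{-\nu-1}$ and $2^{-\nu}$. Their $y$- and $z$-coordinates are $O(\sqrt{\lambda_\nu})=O(4^{-\nu})$. The prescribed multipliers coincide. The two steps agree up to $O(4^{-\nu})$, except for their $\zeta$-components, which are $O(2^{-\nu})$. Since $b$ has no $\zeta$-component, it follows that

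$$\Delta(x)-\Delta(x')=O(2^{-\nu}),\qquad|\Delta(x)^T(x'-x)|+|\Delta(x')^T(x'-x)|=O(4^{-\nu}).$$

Hence (3.6) holds, and $\pi$ exists.

At the iterates with $s=\frac14$ we have $\partial(f+\pi)/\partial s=-d_s=-\frac14$. The same is true at their limit. Since the constraints do not depend on $s$, this limit is not a KKT point. □

A code with a fixed termination tolerance would stop in one of these cycles. The last theorem shows that such a code is affected as well.

**Theorem 3.3.** *Let $l(k)\ge1$ for all $k\ge1$. For every sufficiently small $\varepsilon>0$, there are a problem with five variables and two equality constraints, and a run of Algorithm 2.1 with $B_k=\mathrm{Id}$, such that (i)–(iv) hold with constants independent of $\varepsilon$, the initial merit value exceeds $\inf f$ by a bounded amount, and*

$$k(\varepsilon)\ge c\,\varepsilon^{-2}\log(1/\varepsilon).$$

*Proof.* Let $\hat\varepsilon\in(\varepsilon,2\varepsilon]$ be a power of two, and put $s_-\doteq\hat\varepsilon-1/\hat\varepsilon$. Define $p$ as follows.

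- On $[\hat\varepsilon,\frac54]$, let $p=p_0$.
- On $[s_-,\hat\varepsilon]$, let $p$ be the tangent line of $p_0$ at $\hat\varepsilon$. Its slope is $-\hat\varepsilon(1-\hat\varepsilon^2)$, so $p(s_-)\le\frac54$.
- On $[\frac54,2]$, use cubic Hermite interpolation with $p(2)=p(s_-)$ and $p'(2)=p'(s_-)$.

Extend $p$ with period $2-s_-$. Then $p$, $p'$ and the Lipschitz constant of $p'$ are bounded independently of $\varepsilon$.

Each cycle starts at a translate of $(s_-,0,0)$ with $v=(-1,0)$. It first takes $\hat\varepsilon^{-2}$ steps $d=(\hat\varepsilon,0,0)$ with $u=0$. These are regular. They pass the monotone test in (R2), since $D=\hat\varepsilon^2$ and $p$ decreases by $\hat\varepsilon^2(1-\hat\varepsilon^2)$. The first of them makes $r^{(1)}\ge4\hat\varepsilon^{-2}$. Doubling steps then lead from $s=\hat\varepsilon$ to $s=\frac14$.

In cycle $\nu$ we now apply Lemma 3.1 with $\lambda=\lambda_\nu$, $\varsigma=-1$ and $s^*=2$. This leads to the start of the next period. Condition (3.4) holds as long as $\lambda_\nu^4\ge\hat\varepsilon^2/\omega$, which allows at least $c\log(1/\varepsilon)$ cycles. In these cycles $\lambda_\nu\ge\hat\varepsilon$, so every step is longer than $\varepsilon$.

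At the final point we prescribe $d=0$ and $u=0$, so that the algorithm stops there. The corresponding $\Delta=-\nabla f$ is bounded, and this point has distance at least $c$ from all other iterates. Any two of the other iterates are separated, as their $s$-coordinates show. Hence (3.6) holds with a constant independent of $\varepsilon$.

Thus (R2) applies, and (i)–(iv) hold uniformly on $\Omega=\mathbb R\times[-1,1]^4$. The objective $f+\pi$ is uniformly bounded below, and the initial merit value is $p(s_-)\le\frac54$. Each cycle has at least $\hat\varepsilon^{-2}$ iterations, which proves the theorem. □

The first $\hat\varepsilon^{-2}$ steps of this example use neither the queue nor the values of the penalty parameters. So the order $\varepsilon^{-2}$ in Theorem 2.7 b) and c) is sharp as well.

## 4 Conclusions and Discussions

The queue of old merit values changes the convergence properties of the SQP algorithm even in exact arithmetic. Under assumptions (i)–(iv), remembering a single old value admits non-stationary accumulation points. For equality constraints, it also raises the worst-case iteration count from order $\varepsilon^{-2}$ to order $\varepsilon^{-2}\log(1/\varepsilon)$. The logarithm requires both the queue and separate penalty parameters.

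On the basis of experiments with noisy functions, Dai and Schittkowski recommend using the queue only after the monotone search has failed. Theorems 2.6 and 3.2 give an independent reason for this advice: if the queue is used only finitely often, all accumulation points are KKT points. The proof of Theorem 2.6 uses only that the reference value is at least $\phi_k(0)$. So it also covers a reference value which is capped at $\phi_k(0)$ plus a summable allowance.

The examples are worst-case constructions, and their matrices are not generated by a quasi-Newton recursion. We do not know whether the same behavior occurs with damped BFGS updates. It also remains open whether the complexity bounds extend to inequality constraints, and whether a common penalty parameter restores stationarity of all accumulation points for $L\ge1$.
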